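# Tomography without symmetry: a sample compression theorem for quantum states with applications to Gaussian and stabilizer mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Random purification reduces mixed-state tomography to pure-state tomography for families of states with a suitable symmetry. We prove a reduction that holds for every family. Suppose that a helper knows the state, holds a purification of the learner's $t$ copies, and can send $q\ge1$ qubits that allow the learner to reach infidelity $\varepsilon$. We show that $O(t+q/\varepsilon)$ copies then suffice to reach infidelity $O(\varepsilon)$ without any helper. We deduce bounds on the sample complexity of a family, and of its mixtures, that involve only pairwise fidelities and can be finite when the covering numbers are infinite. As applications, we learn mixtures of $k$ Gaussian states on $m$ modes from $\widetilde O(km^2/\varepsilon)$ copies, which for bosons requires no energy bound and is optimal up to logarithms, and mixtures of $k$ stabilizer states on $m$ qubits from $\widetilde O(km/\varepsilon)$ copies. Both protocols accept arbitrary inputs and lose a constant factor against the best approximation. Our results hold with constant success probability and concern sample complexity only.

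## 1 Introduction

A learner who receives copies of a mixed state holds only part of a pure state. The rest belongs to the environment. How much easier would tomography be if the environment cooperated?

The random purification channel gives one answer. A *uniformly random* purification is of no help, since the learner can prepare it alone [TWZ25]. This reduces optimal mixed-state tomography to the pure case [PSTW25]. Walter and Witteveen [WW25] extended the channel to arbitrary compact symmetry groups and used it to learn fermionic Gaussian states on $m$ modes from $O(m^2/\varepsilon)$ copies. They observed that this matches the number of parameters, and they identified non-compactness as the obstacle for bosons. That obstacle was later overcome using the representation theory of the symplectic group [CFG+26].

These arguments need the family to be adapted to a group. A mixture of two Gaussian states already lacks the required symmetry, as does a state that is only approximately Gaussian. For bosons one cannot fall back on a finite net either, because there is none without an energy bound.

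Classical learning theory treats such families by *sample compression* [LW86, ABH+20]:

1. Show that a helper who knows the distribution can describe it by a short message that refers to the learner's samples.
2. Decode every possible message against those samples.
3. Use fresh samples to select a good candidate.

The second step has no direct quantum counterpart. Different messages call for different measurements, and the first measurement may destroy the copies. The third step likewise involves many incompatible tests.

In this work we show that the conclusion nevertheless holds for quantum states, even if the helper holds the purifying system. The learner *guesses* the message by a rotated pretty good measurement, and then runs the corresponding decoder on the post-measurement state. The guess is usually wrong, and the state is usually disturbed. But the message has little entropy, so at some point one more copy carries almost no information about it. We prove that at this point the guessed message produces a good estimate. We now describe our results in more detail.

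### 1.1 Sample compression for arbitrary families

Let $\mathcal F$ be any set of states on a separable Hilbert space. The *infidelity* of two states is $1-F(\rho,\sigma)^2$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. A protocol *learns $\mathcal F$ to infidelity $\varepsilon$* if, for every $\rho\in\mathcal F$, its estimate has infidelity at most $\varepsilon$ with probability at least $2/3$. Throughout, $0<\varepsilon\le1/2$, and all implied constants are universal.

In a *$(t,q)$-assisted protocol*, the learner receives $\rho^{\otimes t}$. A helper knows $\rho$, holds a purification of these copies, and shares with the learner an arbitrary entangled state that does not depend on $\rho$. The helper applies any channel and sends $q$ qubits. The learner then measures and outputs an estimate.

**Theorem 1.1 (Quantum sample compression).** *If a $(t,q)$-assisted protocol with $q\geq1$ learns $\mathcal F$ to infidelity $\varepsilon$, then $\mathcal F$ can be learned to infidelity $O(\varepsilon)$, without assistance, from $O(t+q/\varepsilon)$ copies.*

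An ordinary protocol is also an assisted one. Thus the least value of $t+q/\varepsilon$ determines the sample complexity of every family, up to constant factors in the number of copies and in $\varepsilon$, and an additive $O(1/\varepsilon)$. The rate of $1/\varepsilon$ copies per qubit cannot be improved, already for classical distributions, by Fano's inequality.

Theorem 1.1 is a simplified form of Theorem 3.1, in which $q$ is replaced by a conditional entropy. It has the following consequences. The first is a reduction from mixed to pure states that allows any choice of purifications.

**Corollary 1.2.** *In each of the following cases, $\mathcal F$ can be learned to infidelity $O(\varepsilon)$ from the stated number of copies. Here $t\ge1$.*

1. *Each $\rho\in\mathcal F$ has a purification $\psi_\rho$ with reference dimension $d_R\ge2$, and $\{\psi_\rho\}$ can be learned to infidelity $\varepsilon$ from $t$ copies. Then $O(t\log(d_R)/\varepsilon)$ copies suffice.*
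2. *$\mathcal F$ is a union of $L\ge2$ families, each of which can be learned to infidelity $\varepsilon$ from $t$ copies. Then $O(t+\log(L)/\varepsilon)$ copies suffice.*
3. *$\mathcal F$ consists of the mixtures of $k$ states from a family that can be learned to infidelity $\varepsilon$ from $t$ copies. Then $O(kt\log(2k)\log(2k/\varepsilon)/\varepsilon)$ copies suffice.*

### 1.2 Sample complexity from pairwise fidelities

For a countable set of states $\mathcal N$ and an integer $s\ge1$, define
$$Z(s)=\sup_{\sigma\in\mathcal N}\sum_{\tau\in\mathcal N}F(\sigma,\tau)^s .$$
For classical distributions, this is the sum that appears in a union bound over pairwise tests on $s$ samples. We show that it also controls quantum tomography.

**Theorem 1.3 (Tomography from pairwise fidelities).** *Suppose that $Z(s)<\infty$.*

1. *The family of all states within infidelity $\varepsilon$ of some member of $\mathcal N$ can be learned to infidelity $O(\varepsilon)$ from*
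$$O\Big(s+\frac{1+\log Z(s)}{\varepsilon}\Big)\quad\text{copies.}$$
2. *The family of all states within infidelity $\varepsilon$ of some mixture of $k$ members of $\mathcal N$ can be learned to infidelity $O(\varepsilon)$ from*
$$O\Big(\frac{k}{\varepsilon}\Big(s\log\frac{2k}{\varepsilon}+\log Z(s)\Big)\Big)\quad\text{copies.}$$

This makes parameter counting precise. Suppose that for some $D\ge1$, all $\sigma\in\mathcal N$ and all $x\ge1$, at most $e^{Dx}$ states $\tau\in\mathcal N$ satisfy $-\log F(\sigma,\tau)\le x\varepsilon$. Summing over integer $x$ gives $Z(\lceil2D/\varepsilon\rceil)\le2e^D$, so $O(D/\varepsilon)$ copies suffice. This is a quantum version of the theorem of Le Cam and Birgé [LeC73, Bir83]. It assumes neither symmetry nor compactness.

### 1.3 Application: Agnostic tomography of Gaussian and stabilizer mixtures

A protocol learns $\mathcal F$ *agnostically* if, given copies of an arbitrary state $\rho$, it outputs $\hat\sigma\in\mathcal F$ such that, with probability at least $2/3$,
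$$1-F(\rho,\hat\sigma)^2\le O(1)\cdot\inf_{\sigma\in\mathcal F}\big(1-F(\rho,\sigma)^2\big)+\varepsilon .$$

**Corollary 1.4.** *The following families can be learned agnostically from the stated number of copies.*

| Family | Copies |
|---|---|
| Any convex set of states of affine dimension $D\geq1$ | $O(D/\varepsilon)$ |
| Fermionic or bosonic Gaussian states on $m$ modes | $O(m^2/\varepsilon)$ |
| Mixtures of $k$ such Gaussian states | $O(km^2\log(2k/\varepsilon)/\varepsilon)$ |
| Mixtures of $k$ stabilizer states on $m$ qubits | $O(km\log(2k/\varepsilon)/\varepsilon)$ |

*The Gaussian and stabilizer states may be mixed, and no energy bound is assumed.*

At constant success probability, the first row contains the optimal bounds for arbitrary states [PSTW25] and for states invariant under a group [YOPG26]. The second row contains those of [WW25, CFG+26] and removes the promise that the input is Gaussian. For bosons, the third row is optimal up to logarithmic factors. The last row is linear in $m$, although the logarithm of the covering number is of order $m^2$ already for $k=1$.

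Our measurements are obtained from a minimax theorem, and we do not claim that they are efficient. Failure probability $\delta$ costs a factor $O(\log(1/\delta))$, whereas [CFG+26] pays only an additive term for exactly Gaussian inputs. We leave open whether an additive term suffices in general.

**Related work.** Ashtiani et al. [ABH+20] introduced compression for density estimation and used it to learn classical Gaussian mixtures. Their work is the model for Theorem 1.1 and Corollary 1.2(3). The use of the chain rule to bound an estimation error follows Yang and Barron [YB99].

Finite sets of quantum states were studied by Harrow and Winter [HW12] and by Bădescu and O'Donnell [BO21]. They correspond to $t=0$ in Theorem 1.1. Our applications to bosons and stabilizer states depend on the message being decoded *together with* the copies. A single pure stabilizer state can be learned efficiently from $O(m)$ copies [Mon17].

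Lemma 3.2 is a variant of known recovery bounds for the conditional mutual information [FR15, Wil15, JRS+18], proved by the interpolation method of the last two works. The random rounding of a spectrum in Lemma 3.3 is in the spirit of Connes [Con76].

## 2 Preliminaries and Notation

Logarithms are natural. We write $\|\cdot\|$ for the Hilbert–Schmidt norm of an operator. For a unit vector $\phi$, we also write $\phi$ for the corresponding projection.

### 2.1 Distances and entropies

We use the metric
$$d(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|,\qquad d(\rho,\sigma)^2=2-2\operatorname{tr}\sqrt\rho\sqrt\sigma .$$
Its square is jointly convex, and $d(\rho^{\otimes b},\sigma^{\otimes b})^2\le b\,d(\rho,\sigma)^2$. The standard inequalities $F^2\le\operatorname{tr}\sqrt\rho\sqrt\sigma\le F$ give
$$1-F^2\le d^2\le2(1-F^2).$$
Repeating a protocol $O(\log(1/\delta))$ times, and returning an estimate close to most of the others, reduces the failure probability to $\delta$ and at most triples the error in $d$.

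If $P,Q$ are Hermitian and $f$ is $L$-Lipschitz, then for every operator $Y$,
$$\|f(P)Y-Yf(Q)\|\le L\,\|PY-YQ\|. \tag{2.1}$$
This follows by comparing matrix entries in eigenbases of $P$ and $Q$. For $\zeta=1+iu$ with $|u|\le1$ and $x,y\geq0$, we have $|x-y|\le|x^\zeta-y^\zeta|\le\sqrt2|x-y|$. Hence, for $P,Q\ge0$,
$$\|PY-YQ\|\le\|P^\zeta Y-YQ^\zeta\|\le\sqrt2\,\|PY-YQ\|. \tag{2.2}$$
We also use the Araki–Yamagami inequality [AY81],
$$\big\|\sqrt{YY^\dagger}-\sqrt{Y'Y'^\dagger}\big\|\le\sqrt2\,\|Y-Y'\|. \tag{2.3}$$

Let $X$ be a finite random variable with probabilities $p_x$. Let $R$ be a quantum system with conditional states $\bar\omega_x$ and average state $\bar\omega$. Then
$$H(X|R)=\sum_xp_x\big(-\log p_x-D(\bar\omega_x\|\bar\omega)\big).$$
This quantity is nonnegative and subadditive in $X$. For a fixed alphabet it is continuous in trace norm, whatever the dimension of $R$ [Win16]. Since $D\ge-\log F^2$, Jensen's inequality gives
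$$H(X|R)\le\log\sum_xF(\bar\omega_x,\bar\omega)^2. \tag{2.4}$$

### 2.2 From priors to the worst case

**Lemma 2.1.** *Suppose that for every finitely supported prior on $\mathcal F$, some measurement on $n$ copies has error $d\le r$ with probability at least $2/3$, where $r>0$. Then a single measurement on $n$ copies has error $d\le3r$ with probability at least $2/3$ for every $\rho\in\mathcal F$.*

*Proof.* Regard an estimate $\tau$ as the point $\sqrt\tau$ of the Hilbert–Schmidt unit ball $\mathcal B$. This ball is compact and metrizable in the weak topology. POVMs on $\mathcal B$ are the same as unital positive maps on $C(\mathcal B)$, so they form a compact convex set in the pointwise weak-\* topology.

The set $\{v\in\mathcal B:\|v-\sqrt\rho\|\le r\}$ is weakly closed. Its probability on input $\rho^{\otimes n}$ is therefore an upper semicontinuous affine function of the POVM. By Fan's minimax theorem, one POVM makes this probability at least $2/3$ for all $\rho\in\mathcal F$. Given the outcome $v$, output the first state $\sigma$ in a fixed countable dense subset of $\mathcal F$ with $\|v-\sqrt\sigma\|\le2r$, if there is one. ∎

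## 3 A sample compression theorem for general ensembles

In this section we state and prove the general form of Theorem 1.1. An *ensemble* consists of a finite set of indices $\theta$ with probabilities $p_\theta>0$. Each index has a target state $\rho_\theta$ on $\mathcal H$, a state $\omega_\theta$ on a register $R$, and a label $x(\theta)$. We write $X$ for the random label.

A *decoder* assigns to each label $x$ a POVM $M_x$ on $R$ whose outcomes are states $\tau$ on $\mathcal H$. Its error is the random variable $d(\tau,\rho_\theta)^2$, where $\tau$ is obtained by applying $M_{x(\theta)}$ to $\omega_\theta$.

**Theorem 3.1 (Removing the label).** *Suppose that a decoder has expected error at most $\eta^2$, where $0<\eta\le1$. Then for every $n\ge1$ there is a measurement of $\omega_\theta\otimes\rho_\theta^{\otimes n}$, which does not use the label and whose outcomes are among those of the decoder, such that*
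$$\mathbf E\,d(\tau,\rho_\theta)^2=O\Big(\eta^{2/3}+\frac{H(X|R)}n\Big).$$

We need two lemmas, both in finite dimensions. An operator on one tensor factor is extended by the identity on the other.

**Lemma 3.2.** *Let $A'_x>0$ be operators on $\mathcal K\otimes\mathcal H$ with total trace one. Put $A_x=\operatorname{tr}_{\mathcal H}A'_x$, $S=\sum_xA_x$ and $S'=\sum_xA'_x$. Let $\kappa=H(X|\mathcal K)-H(X|\mathcal K\mathcal H)$ in the state $\bigoplus_xA_x'$. Then there is $u\in[0,1]$ such that, for both $z=(1+iu)/2$ and $z=(1-iu)/2$,*
$$\sum_x\big\|(A'_x)^z-A_x^zS^{-z}(S')^z\big\|^2\le3\kappa .$$

*Proof.* The function
$$h(z)=\sum_x\operatorname{tr}\big[(A'_x)^{1-z}A_x^zS^{-z}(S')^z\big]$$
is analytic and bounded on the strip $0\le\operatorname{Re}z\le1/2$. It satisfies $h(0)=1$ and $h'(0)=-\kappa$. On the imaginary axis, $|h|\le1$, since imaginary powers are unitary.

Let $e(u)$ be the sum in the statement for $z=(1+iu)/2$. For such $z$, both families of operators in that sum have total squared norm one. Hence $e(u)=2-2\operatorname{Re}h(z)$.

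The Poisson formula for the strip, applied to $1-\operatorname{Re}h$, gives for $0<y<1$
$$1-\operatorname{Re}h(y/2)\ge\int_{\mathbb R}\frac{\sin\pi y}{2(\cosh\pi u+\cos\pi y)}\,\frac{e(u)}2\,\mathrm du .$$
Divide by $y/2$ and let $y\to0$. We obtain $\int\beta(u)e(u)\,\mathrm du\le\kappa$, where $\beta(u)=\pi/(2\cosh\pi u+2)$. Since $\int_0^1\beta=\frac12\tanh\frac\pi2>\frac13$, some $u\in[0,1]$ has $e(u)+e(-u)\le3\kappa$. ∎

The next lemma shows that complex powers respect an approximate factorization, with no dependence on the dimension or the spectrum.

**Lemma 3.3.** *Let $B,P\ge0$, and let $T$ be an operator with $TT^\dagger$ invertible, $\|BT\|\le1$ and $\|BT-TP\|\le\eta$, where $0<\eta\le1$. Put $G=\sqrt{TT^\dagger}$ and $G'=\sqrt{TP^2T^\dagger}$. Then for $\zeta=1+iu$ with $|u|\le1$,*
$$\|(G')^\zeta-B^\zeta G^\zeta\|=O(\eta^{1/3}).$$

*Proof.* Apply (2.1), with $f(x)=|x|$, to the commutator of $\begin{pmatrix}0&T\\T^\dagger&0\end{pmatrix}$ with $B\oplus P$. This gives $\|[B,G]\|\le\sqrt2\eta$. Note also that $\|BG\|=\|BT\|\le1$.

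We first replace $B$ and $G$ by commuting operators. Let $w=\eta^{1/3}$, and partition $\mathbb R$ into intervals of length $w$ with a uniformly random offset. Define $\tilde G$ by rounding each eigenvalue of $\log G$ down to the left end of its interval. Let $\tilde B\geq0$ be the pinching of $B$ by the eigenspaces of $\tilde G$. Then $\tilde B$ commutes with $\tilde G$, and $\|\tilde BG\|\le\|BG\|\le1$.

Two eigenvalues $g_i,g_j$ of $G$ are rounded differently with probability
$$\min\Big(1,\frac{|\log(g_i/g_j)|}w\Big)\le\frac{2|g_i-g_j|}{w\,g_j}.$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\|(B-\tilde B)G\|^2\le\frac2w\sum_{i,j}|B_{ij}|^2g_j|g_i-g_j|\le\frac2w\|BG\|\,\|[B,G]\|\le3w^2 .$$
Fix an offset for which $\|(B-\tilde B)G\|^2\le 3w^2$. Write $\approx$ for equality up to $O(w)$ in norm. Since $e^{-w}G\le\tilde G\le G$ and these operators commute,
$$BG\approx B\tilde G\approx\tilde B\tilde G=\tilde G\tilde B\ge0 .$$

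Two applications of (2.3) now give
$$G'\approx\sqrt{BTT^\dagger B}=\sqrt{(BG)(BG)^\dagger}\approx\tilde B\tilde G .$$
By (2.2), $(G')^\zeta\approx\tilde B^\zeta\tilde G^\zeta$.

Again by (2.2), the relation $B\tilde G\approx\tilde G\tilde B$ implies $B^\zeta\tilde G\approx\tilde G\tilde B^\zeta$. Multiplying on the right by the unitary $\tilde G^{iu}$, we get $B^\zeta\tilde G^\zeta\approx\tilde B^\zeta\tilde G^\zeta$.

Finally, $B^\zeta\tilde G^\zeta\approx B^\zeta G^\zeta$, because $\|B^\zeta G^\zeta\|=\|BG\|\le1$ and $(\tilde GG^{-1})^\zeta$ is within $O(w)$ of the identity in operator norm. ∎

*Proof of Theorem 3.1.* We may assume that each $M_x$ has finitely many outcomes, that all spaces are finite-dimensional, and that all $\rho_\theta$ and $\omega_\theta$ have full rank. Indeed, we can first discretize the outcomes, and then approximate the finitely many states involved in trace norm. As $n$ is fixed, this changes the errors and $H(X|R)$ by arbitrarily little.

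**1. The measurement.** The differences $H(X|R\mathcal H^{\otimes j})-H(X|R\mathcal H^{\otimes(j+1)})$ for $0\le j<n$ sum to at most $H(X|R)$. Choose $j$ for which the difference $\kappa$ is at most $H(X|R)/n$. On $\mathcal K=R\otimes\mathcal H^{\otimes j}$ and $\mathcal K\otimes\mathcal H$, define
$$a_\theta=p_\theta\,\omega_\theta\otimes\rho_\theta^{\otimes j},\qquad A_x=\sum_{x(\theta)=x}a_\theta,\qquad A'_x=\sum_{x(\theta)=x}a_\theta\otimes\rho_\theta .$$
Take $S,S',u$ as in Lemma 3.2, and set $\zeta=1+iu$, $z=\zeta/2$ and $K_x=A_x^zS^{-z}$. Then
$$\sum_xK_x^\dagger K_x=I,\qquad K_xSK_x^\dagger=A_x. \tag{3.1}$$
The measurement applies the instrument $\{K_x\}$ to $\mathcal K$. On outcome $x$, it applies $M_x$.

**2. A formula for the error.** Let $B_x=\sum_\tau M_x(\tau)\otimes\sqrt\tau$, acting on $\mathcal K\otimes\mathcal H$. For any operator $Y$ on $\mathcal K$ and any state $\rho$, expanding the squares gives
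$$\sum_\tau\operatorname{tr}[Y^\dagger M_x(\tau)Y]\,d(\tau,\rho)^2=\|B_xY-Y\otimes\sqrt\rho\|^2+v_x(YY^\dagger), \tag{3.2}$$
where $v_x(W)=\operatorname{tr}_{\mathcal K}W-\operatorname{tr}[B_x^2(W\otimes I)]$. The linear functional $v_x$ is positive, since $B_x^2\le\sum_\tau M_x(\tau)\otimes\tau$ by the operator Jensen inequality.

Taking $Y=\sqrt{a_\theta}$ and $x=x(\theta)$, the hypothesis on the decoder implies
$$\sum_\theta\big\|B_{x(\theta)}\sqrt{a_\theta}-\sqrt{a_\theta}\otimes\sqrt{\rho_\theta}\big\|^2\le\eta^2,\qquad0\le\sum_xv_x(A_x)\le\eta^2. \tag{3.3}$$
For our measurement, we instead take $Y_{x\theta}=K_x\sqrt{a_\theta}$. By (3.1), $\sum_\theta Y_{x\theta}Y_{x\theta}^\dagger=A_x$. Thus (3.2), (3.3) and the first inequality of (2.2) give
$$\mathbf E\,d(\tau,\rho_\theta)^2\le\eta^2+\sum_{x,\theta}\big\|B_x^\zeta Y_{x\theta}-Y_{x\theta}\otimes\rho_\theta^z\big\|^2. \tag{3.4}$$

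**3. Adding one copy.** From now on, $\approx$ means that the squared norm of the difference, summed over all free indices, is $O(\eta^{2/3}+\kappa)$.

We apply Lemma 3.3 with $B=\bigoplus_xB_x$ and $P=\bigoplus_\theta I\otimes\sqrt{\rho_\theta}$. Let $T$ be the block matrix with $\sqrt{a_\theta}\otimes I$ in position $(x(\theta),\theta)$ and zeros elsewhere. The hypotheses hold by (3.3). Since $TT^\dagger=\bigoplus_xA_x\otimes I$ and $TP^2T^\dagger=\bigoplus_xA_x'$, we obtain
$$(A'_x)^z\approx B_x^\zeta A_x^z. \tag{3.5}$$

**4. Comparing the guessed and the true label.** We evaluate $C_{xy}=(A'_x)^z(S')^{-z}(A'_y)^z$ in two ways. Summed squared norms are preserved under left multiplication by the family $(A_x^zS^{-z})_x$ and under right multiplication by the family $(S^{-z}A_y^z)_y$. The same holds for the primed families.

Lemma 3.2 says that $(A'_x)^z\approx K_x(S')^z$. Together with (3.5), this gives
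$$C_{xy}\approx K_x(A'_y)^z\approx K_xB_y^\zeta A_y^z .$$
Taking adjoints in Lemma 3.2 for $\bar z$ gives $(A'_y)^z\approx(S')^zS^{-z}A_y^z$. Together with (3.5), this gives
$$C_{xy}\approx(A'_x)^zS^{-z}A_y^z\approx B_x^\zeta K_xA_y^z .$$
Hence $(B_x^\zeta K_x-K_xB_y^\zeta)A_y^z\approx0$.

For any operator $W$, we have $\|WA_y^z\|^2=\sum_{x(\theta)=y}\|W\sqrt{a_\theta}\|^2$. Therefore
$$B_x^\zeta K_x\sqrt{a_\theta}\approx K_xB_{x(\theta)}^\zeta\sqrt{a_\theta}\approx K_x\sqrt{a_\theta}\otimes\rho_\theta^z,$$
where the last step uses (3.3) and (2.2). Inserting this into (3.4) proves the theorem. ∎

The exponent $2/3$ causes no loss, because we can apply the theorem at constant accuracy to blocks of copies.

**Corollary 3.4.** *There is a universal constant $c>0$ with the following property. Suppose that a decoder has error at most $\varepsilon$ with probability at least $1-c$. Then a measurement of $\omega_\theta$ and $O((1+H(X|R))/\varepsilon)$ copies of $\rho_\theta$, which does not use the label, has error $O(\varepsilon)$ with probability at least $0.9$.*

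*Proof.* Since $d^2\le2$, we may assume that $\varepsilon\le c$. Let $b=\lfloor c/\varepsilon\rfloor$. Replace the targets by $\rho_\theta^{\otimes b}$ and the estimates by $\tau^{\otimes b}$. The decoder then has expected error at most $b\varepsilon+2c\le3c$.

For $c$ small enough and $n=O(1+H(X|R))$ blocks, Theorem 3.1 gives expected error at most $0.1$. By Markov's inequality, $(\operatorname{tr}\sqrt\tau\sqrt{\rho_\theta})^b\ge1/2$ with probability at least $0.9$. In that case $d(\tau,\rho_\theta)^2\le2\log(2)/b$. ∎

*Proof of Theorem 1.1.* Repeat the assisted protocol a constant number of times, so that it has error $O(\varepsilon)$ with probability at least $1-c$. By teleportation, we may take the message $x$ to consist of $O(q)$ classical bits.

Fix a finitely supported prior on $\mathcal F$. Let $\theta=(\rho,x)$, and let $\omega_\theta$ be the learner's state conditioned on $\theta$. The helper cannot change the learner's marginal. Hence the average of $\omega_\theta$ given $\rho$ is $\rho^{\otimes O(t)}\otimes\xi$, for a fixed state $\xi$. The learner can prepare this without the helper. Since $H(X|R)=O(q)$, the result follows from Corollary 3.4 and Lemma 2.1. ∎

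### 3.1 Examples

The following three assisted protocols prove Corollary 1.2.

**Purifications:** The helper rotates the purifying system so that the joint state is $\psi_\rho^{\otimes t}$, and sends the $t$ reference systems. The learner estimates $\psi_\rho$ and takes a partial trace.

**Unions:** The helper names a family that contains $\rho$.

**Mixtures:** Let $\rho=\sum_{i\le k}w_i\sigma_i$. With $t'=O(t\log(2k))$ copies, a component can be learned to infidelity $O(\varepsilon)$ with failure probability at most $1/(10k)$. Give the learner $O(kt'/\varepsilon)$ copies of $\rho$. By measuring the purification, the helper determines which component each copy came from.

With probability at least $0.9$, every component of weight at least $\varepsilon/k$ occurs at least $t'$ times. For each such component, the helper sends the first $t'$ positions and the weight rounded down to a multiple of $\varepsilon/k$. This takes $O(kt'\log(2k/\varepsilon))$ bits in total. The rounding loses weight at most $\varepsilon$. By joint convexity of $d^2$, the normalized mixture of the estimates has error $O(\varepsilon)$.

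## 4 Tomography from pairwise fidelities

We now prove Theorem 1.3. The label will consist of members of $\mathcal N$, so its entropy can be arbitrarily large. The following lemma shows that little entropy remains once the learner holds some copies.

**Lemma 4.1.** *Let $(p_\theta,\rho_\theta)$ be a finitely supported prior. Suppose that for each $\theta$ we are given a purification $\psi_\theta$ of $\rho_\theta$ and at most $k$ orthonormal vectors $\phi_{\theta,i}$. Suppose that $\phi_{\theta,i}$ purifies a state $\sigma_{\theta,i}\in\mathcal N$ and that $|\langle\phi_{\theta,i}|\psi_\theta\rangle|^2\ge\gamma>0$. Let $X=(X_1,\dots,X_k)$ be the list of the $\sigma_{\theta,i}$, padded with blanks, and let $t=\lceil(2s+8\log(100k))/\gamma\rceil$.*

*Then there are states $\omega_\theta$ on $R=\mathcal H^{\otimes t}$, within trace distance $0.1$ of $\rho_\theta^{\otimes t}$, for which*
$$H(X|R)\le k\log\Big(1+\binom tsZ(s)\Big).$$

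*Proof.* We take all reference systems to be infinite-dimensional. Let $\Pi_\theta$ project onto the subspace in which, for every $i$, at least $s$ of the $t$ purified copies are in the state $\phi_{\theta,i}$. These conditions commute, since the vectors are orthonormal. The Chernoff bound gives
$$\|\Pi_\theta\psi_\theta^{\otimes t}\|^2\ge1-ke^{-\gamma t/8}\ge0.99 .$$
Let $\Psi_\theta$ be the normalization of $\Pi_\theta\psi_\theta^{\otimes t}$, and let $\omega_\theta$ be its marginal on $R$. The bound on the trace distance follows.

Fix $i$ and a value $\sigma\in\mathcal N$ of $X_i$. Let $\bar\omega_\sigma$ be the average of $\omega_\theta$ given $X_i=\sigma$, and let $\bar\omega$ be the overall average. We claim that
$$F(\bar\omega_\sigma,\bar\omega)^2\le\sum_{J\subseteq[t],\,|J|=s}F(\sigma^{\otimes s},\bar\omega^J)^2, \tag{4.1}$$
where $\bar\omega^J$ is the marginal on the copies in $J$.

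The vector $\Psi=\sum_\theta\sqrt{p(\theta|\sigma)}\,\Psi_\theta\otimes|\theta\rangle$ purifies $\bar\omega_\sigma$. By Uhlmann's theorem, $\bar\omega$ has a purification $\Omega=\sum_\theta\Omega_\theta\otimes|\theta\rangle$ with $|\langle\Omega|\Psi\rangle|=F(\bar\omega_\sigma,\bar\omega)$. Let $\phi_{\theta,i}^J$ project each copy in $J$ onto $\phi_{\theta,i}$. Since $\Pi_\theta\le\sum_J\phi_{\theta,i}^J$,
$$|\langle\Omega|\Psi\rangle|^2\le\sum_\theta\langle\Omega_\theta|\Pi_\theta|\Omega_\theta\rangle\le\sum_{J,\theta}\langle\Omega_\theta|\phi^J_{\theta,i}|\Omega_\theta\rangle\le\sum_{J,\theta}F(\sigma^{\otimes s},\nu_\theta^J)^2 .$$
Here $\nu_\theta^J$ is the unnormalized marginal of $\Omega_\theta$ on the copies of $\mathcal H$ in $J$, and the last step is monotonicity of the fidelity. The function $F(\sigma^{\otimes s},\cdot)^2$ is concave and homogeneous, hence superadditive. As $\sum_\theta\nu_\theta^J=\bar\omega^J$, this proves (4.1).

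Next, every state $\nu$ on $s$ copies satisfies
$$\sum_{\sigma\in\mathcal N}F(\sigma^{\otimes s},\nu)^2\le Z(s). \tag{4.2}$$
To see this, fix a purification of $\nu$ and choose purifications of the $\sigma^{\otimes s}$ that attain the fidelities. Any finite part of the sum is at most the operator norm of their Gram matrix. Its entries have modulus at most $F(\sigma,\tau)^s$, so the norm is at most $Z(s)$.

Combining (2.4), (4.1) and (4.2), and allowing $1$ for the blank, gives $H(X_i|R)\le\log(1+\binom tsZ(s))$. The lemma follows by subadditivity. ∎

*Proof of Theorem 1.3.* By Lemma 2.1, we may fix a finitely supported prior. In both parts we apply Corollary 3.4 to the states $\omega_\theta$ of Lemma 4.1, with a decoder that uses only the label. Running the resulting measurement on actual copies instead of $\omega_\theta$ lowers its success probability from $0.9$ to no less than $0.8$.

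1. For each $\rho$, choose $\sigma\in\mathcal N$ with $F(\rho,\sigma)^2\ge1-\varepsilon$. With $b=\lceil1/\varepsilon\rceil$, we have $F(\rho^{\otimes b},\sigma^{\otimes b})^2\ge1/8$. Apply Lemma 4.1 to blocks of $b$ copies, with $k=1$, $\gamma=1/8$ and exponent $s'=\lceil s/b\rceil$. The fidelity sum for blocks is $Z(bs')\le Z(s)$. The lemma uses $t=O(s')$ blocks, and $H(X|R)=O(s'+\log Z(s))$ because $\binom t{s'}\le2^t$. The decoder outputs $\sigma$. The total number of copies is $O((s'+\log Z(s))/\varepsilon)$, as claimed.

2. We may assume that $\varepsilon<1/14$. Let $\mu=\sum_{i\le k}w_i\sigma_i$, with $\sigma_i\in\mathcal N$, satisfy $F(\rho,\mu)^2\ge1-\varepsilon$. Choose orthonormal purifications $\phi_i$ of the $\sigma_i$ by recording $i$ in the reference system. Then $\Phi=\sum_i\sqrt{w_i}\phi_i$ purifies $\mu$, and $\rho$ has a purification $\psi$ with $\|\psi-\Phi\|^2\le2\varepsilon$.

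   Put $c_i=\langle\phi_i|\psi\rangle$ and $\gamma=\varepsilon/k$. Discard the components with $|c_i|^2<\gamma$. Since $w_i\le2|c_i|^2+2|c_i-\sqrt{w_i}|^2$, their total weight is at most $6\varepsilon$. Round the other weights down to multiples of $\gamma$, which loses at most $\varepsilon$ more. The normalized remaining mixture $\tau$ satisfies $\mu\ge(1-7\varepsilon)\tau$, so $d(\tau,\rho)^2=O(\varepsilon)$.

   Let the label consist of the remaining $\sigma_i$ and their rounded weights. Lemma 4.1 applies with $t=O(k(s+\log(2k))/\varepsilon)$, and $\log\binom ts\le s\log(et/s)=O(s\log(2k/\varepsilon))$. The weights add at most $k\log(1+k/\varepsilon)$ to the entropy. Corollary 3.4 now gives the stated number of copies. ∎

## 5 Convex families, Gaussian states and stabilizer states

It remains to bound $Z(s)$. For convex families and for Gaussian states, let $\mathcal N$ be a maximal subset of the family whose members are at distance $d\geq r=\sqrt\varepsilon$ from one another. It is countable, and every state of the family is within infidelity $\varepsilon$ of it.

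### 5.1 Convex families

Consider Lebesgue measure on a convex family of affine dimension $D$, and take all balls within the family. Since $d(\sigma,\cdot)^2$ is convex, contracting towards $\sigma$ by a factor $\lambda^{-2}$ maps the ball of radius $\lambda r/2$ into the ball of radius $r/2$. The ratio of their volumes is therefore at most $\lambda^{2D}$.

If $\tau\in\mathcal N$ is within $jr$ of $\sigma$, then
$$\operatorname{Ball}(\tau,r/2)\subseteq\operatorname{Ball}(\sigma,jr+r/2)\subseteq\operatorname{Ball}(\tau,2jr+r/2).$$
The open balls on the left are disjoint, so there are at most $(4j+1)^{2D}$ such $\tau$. Using $F\le e^{-d^2/4}$, we find
$$Z(s)\le1+\sum_{j\ge1}(4j+5)^{2D}e^{-sj^2\varepsilon/4}\le2\qquad\text{for some }s=O(D/\varepsilon). \tag{5.1}$$

### 5.2 Gaussian states

Gaussian states are the Gibbs states of quadratic Hamiltonians and their limits. For bosons we allow arbitrary means. The standard purification $\psi_\sigma=(\sqrt\sigma\otimes I)|\Gamma\rangle$, with $|\Gamma\rangle$ a suitable unnormalized maximally entangled vector, is a pure Gaussian state on $M=2m$ modes. For fermions it has even parity [WW25, Secs. 4.2 and 5.1]. Note that $\langle\psi_\sigma|\psi_\tau\rangle=\operatorname{tr}\sqrt\sigma\sqrt\tau$.

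Let $\mathrm d\phi$ be an invariant measure on the orbit of the $M$-mode vacuum under Gaussian unitaries. Define
$$V(\ell)=\int|\langle\psi|\phi\rangle|^{2\ell}\,\mathrm d\phi,$$
which is the same for all $\psi$ in the orbit.

**Lemma 5.1.** *For integers $\ell\ge4M+6$, $V(\ell)$ is finite and $V(\ell)\le2^{M(M+2)}V(2\ell)$.*

*Proof.* For fermions, with the probability measure, [WW25, Sec. 4.3] gives
$$V(\ell)^{-1}=\prod_{1\le i<j\le M}\frac{2M+\ell-i-j}{2M-i-j}.$$
Doubling $\ell$ at most doubles each factor.

For bosons, a pure Gaussian state is a displacement by $\alpha\in\mathbb C^M$ of a squeezed state. The latter is given by a complex symmetric matrix $W$ with $WW^\dagger<I$. Let $\Delta=\det(I-WW^\dagger)$. The invariant measure is $\Delta^{-M-1}\mathrm dW\,\mathrm d\alpha/\pi^M$.

For fixed $W$, the squared overlap with the vacuum is a centered Gaussian probability density in $\alpha$ with respect to $\mathrm d\alpha/\pi^M$. Its value at zero is $\Delta^{1/2}$, so its $\ell$-th power integrates to $\ell^{-M}\Delta^{(\ell-1)/2}$. Hence
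$$V(\ell)=\ell^{-M}J\Big(\frac{\ell-2M-3}2\Big),\qquad J(p)=\int_{WW^\dagger<I}\Delta^p\,\mathrm dW .$$
Substituting $W/2$ for $W$ and using $(1-x/4)^4\ge1-x$ shows that $J(4p)\ge2^{-M(M+1)}J(p)$ for $p\geq0$. For $\ell\ge4M+6$, the argument of $J$ is positive and grows by a factor of at most four when $\ell$ doubles. Since $J$ is decreasing, the claim follows. ∎

**Lemma 5.2.** *For Gaussian states, $Z(s)\le2$ for some $s=O(m^2/\varepsilon)$. Moreover, $\log Z(s)=O(m^2\log(2/\varepsilon))$ for some $s=O(m^2)$.*

*Proof.* Equip pure states with the metric $\sqrt{2-2|\langle\phi|\phi'\rangle|}$, which agrees with $d$ on standard purifications. For $\tau\in\mathcal N$, let $U_\tau$ be the open ball of radius $r/2$ around $\psi_\tau$ in the orbit. These balls are disjoint.

Outside $U_\tau$, the overlap with $\psi_\tau$ is at most $1-\varepsilon/8$. By Lemma 5.1, there is an integer $n=O(M^2/\varepsilon)$ with $n\geq5M^2$ such that
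$$\int_{U_\tau}|\langle\psi_\tau|\phi\rangle|^{4n}\,\mathrm d\phi\ge V(2n)-(1-\varepsilon/8)^{2n}V(n)\ge\tfrac12V(2n).$$

Now let $4M+6\le\ell\le2n$, and consider the operator $\int_{U_\tau}\phi^{\otimes\ell}\,\mathrm d\phi$. Take the number operator of a set of modes whose vacuum is $\psi_\tau$. It generates Gaussian unitaries that preserve $U_\tau$, so our operator commutes with the total particle number on $\ell$ copies. The vector $\psi_\tau^{\otimes\ell}$ spans the zero-particle subspace and is therefore an eigenvector. It follows that
$$\int_{U_\tau}\phi^{\otimes\ell}\,\mathrm d\phi\ \ge\ \tfrac12V(2n)\,\psi_\tau^{\otimes\ell}.$$
Take the expectation in $\psi_\sigma^{\otimes\ell}$, sum over $\tau$, and use $F(\sigma,\tau)^2\le\langle\psi_\sigma|\psi_\tau\rangle$. This yields
$$Z(4\ell)\le\frac{2V(\ell)}{V(2n)} .$$
For the first claim, take $\ell=2n$. For the second, take $\ell=10M^2$ and apply Lemma 5.1 $O(\log(2/\varepsilon))$ times, using that $V$ is decreasing. ∎

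### 5.3 Stabilizer states

Here we let $\mathcal N$ be the set of all stabilizer states on $m$ qubits, that is, all normalized projections onto stabilizer codes. Let $\sigma,\tau$ have stabilizer groups $G_\sigma,G_\tau$. Suppose that $G_\sigma\cap G_\tau$ has index $2^a$ in $G_\sigma$ and index $2^b$ in $G_\tau$.

The projection onto the support of $\sigma$ is the average of the elements of $G_\sigma$, so its expectation in $\tau$ is at most $2^{-a}$. By monotonicity of the fidelity and symmetry, $F(\sigma,\tau)^2\le2^{-\max(a,b)}$.

Given $\sigma$, $a$ and $b$, there are at most $2^{ma}$ choices of the intersection and $2^{(2m+1)b}$ choices of the remaining generators of $G_\tau$. Grouping by $j=\max(a,b)$ gives
$$Z(6m+8)\le\sum_{j\ge0}(2j+1)\,2^{(3m+1)j}\,2^{-(3m+4)j}\le2. \tag{5.2}$$

### 5.4 Agnostic tomography

*Proof of Corollary 1.4.* First suppose that $\rho$ is within infidelity $\varepsilon$ of a state in $\mathcal F$. By the triangle inequality and joint convexity of $d^2$, it is then within infidelity $O(\varepsilon)$ of a member of $\mathcal N$, or of a mixture of $k$ members.

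For the first two rows, apply Theorem 1.3(1) with (5.1) and the first part of Lemma 5.2. For the last two, apply Theorem 1.3(2) with the second part of Lemma 5.2 and (5.2). In each case the stated number of copies gives error $d\le C\sqrt\varepsilon$, for a universal constant $C$.

To remove the assumption, run this protocol with $\varepsilon_j=2^j\varepsilon$ for $j=0,1,\dots$, until $\varepsilon_j\geq1$. When $\varepsilon_j$ exceeds a constant, any estimate will do. Amplify the $j$-th run to failure probability $2^{-j}/10$, enlarging $C$ accordingly. Since $\sum_j(j+1)2^{-j}$ converges, the total cost grows by a constant factor.

Let $\tau_j$ be the estimates. Choose the least $j$ such that $d(\tau_j,\tau_l)\le2C\sqrt{\varepsilon_l}$ for all $l>j$. Let $j^*$ be the first index at which the assumption holds. With probability at least $0.8$, all runs from $j^*$ onward succeed. Then $j\le j^*$, and hence $d(\tau_j,\rho)\le3C\sqrt{\varepsilon_{j^*}}$.

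Finally, output a state of $\mathcal F$ that is closest to $\tau_j$, up to $\sqrt\varepsilon$. Rescaling $\varepsilon$ by a constant proves the corollary. ∎

### 5.5 Sample complexity lower bound

The lower bound $\Omega(m^2/\varepsilon)$ for a single Gaussian state is proved in [WW25, CFG+26]. For bosonic mixtures we use the classical bound of [ABH+20]. It states that learning mixtures of $k$ normal distributions on $\mathbb R^{2m}$ to total variation distance $\delta$ requires $\widetilde\Omega(km^2/\delta^2)$ samples. Its proof, by Fano's inequality, uses a finite family of mixtures.

For a density $p$ in this family and a scale $\Lambda>0$, let
$$\rho_p=\int p(\alpha)\,|\Lambda\alpha\rangle\langle\Lambda\alpha|\,\mathrm d\alpha,$$
where $|\alpha\rangle$ denotes a coherent state. This is a mixture of $k$ Gaussian states, and one copy can be prepared from one sample of $p$.

The heterodyne distribution of $\rho_p$, rescaled by $1/\Lambda$, is the convolution of $p$ with a normal distribution of variance $O(\Lambda^{-2})$. As $\Lambda\to\infty$, it converges to $p$ in total variation, uniformly over the finite family. For large $\Lambda$, an estimate of $\rho_p$ with infidelity $\varepsilon$ therefore gives an estimate of $p$ within $\delta=2\sqrt\varepsilon$. We conclude that $\widetilde\Omega(km^2/\varepsilon)$ copies are necessary.
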